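# Community Detection with Mis-specified Covariates: A Sharp Threshold at Degree $1/\log n$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiscale network, almost all members of a sparse community may be isolated, so that only their covariates can label them. We determine how sparse such a community can be when the relation between covariates and communities must be learned from the network, and a fraction $\gamma<1/2$ of the covariates is mis-specified at nodes of arbitrary degree. Under the degree-corrected stochastic blockmodel with $n$ nodes, $J$ covariate classes and smallest expected degree $\delta$, there is an all-or-nothing transition at
$$\delta\log(n/J)=\operatorname{artanh}^2\sqrt{\gamma/(1-\gamma)}.$$
Above it, a polynomial-time method labels every correctly specified node. Below it, no method beats a coin toss on the sparse communities in the worst case. The threshold doubles for two symmetric sparse communities that connect to the dense ones in the same way. For unrestricted covariates we find the exact limit of the minimax regret, and we give a tuning-free method that attains the Bayes risk whatever the covariate distributions are.

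## 1. Introduction

Community detection divides the nodes of a network into groups with similar patterns of connection. Its accuracy is governed by the degrees. Labelling all $n$ nodes from the edges alone requires expected degrees of order $\log n$ (Abbe et al., 2016), and the edges say almost nothing about an isolated node. Real networks contain many such nodes, along with covariates that might be used to label them.

Hu & Wang (2023) posed this problem for multiscale networks, where dense communities coexist with sparse ones whose degrees may tend to zero. They allowed the covariates of an arbitrary set of nodes to be mis-specified. Their spectral method recovers every *good* node, that is, every node that lies in a dense community or has a correctly specified covariate.

Their guarantee needs a small rate of mis-specification. It also needs the covariates of each sparse community to form one tight cluster, so that the covariates identify the sparse communities unaided. This fails as soon as a community has several kinds of members: a country has many musical tastes, and a research field has many topics. Only the network can then tell which kinds belong together.

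The sharp results known to us assume a known or parametric covariate law, unrelated to the degree parameters. They include exact recovery at logarithmic degree (Abbe et al., 2022; Dreveton et al., 2023; Asadi et al., 2026) and weak recovery with Gaussian covariates (Deshpande et al., 2018; Lu & Sen, 2023; Gong et al., 2026). At bounded degree, belief propagation is optimal for known symmetric side information (Yu & Polyanskiy, 2022). Newman & Clauset (2016) proposed learning the relation between covariates and communities from the network, without determining when this is possible.

The obstacle is selection bias. The relation is learned on the nodes that have edges and applied to those that have none. If mis-specified nodes are more active than the others, they can be a minority of the population and a majority of the nodes with edges.

We find exactly how far this bias can be corrected. Suppose the covariates fall into $J$ classes, and in each class a fraction at least $1-\gamma$ of the sparse nodes belongs to one community. Let $\delta$ be a lower bound on the expected degrees, and put
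$$c^*(\gamma)=\operatorname{artanh}^2\sqrt{\gamma/(1-\gamma)} .\tag{1}$$
All good nodes can be recovered when $\delta\log(n/J)$ stays above $c^*(\gamma)$ (Theorem 2). When it stays below, every method mislabels half of the good sparse nodes on some network (Theorem 6). If the dense communities do not distinguish the sparse ones, the threshold is $2c^*(\gamma)$ (Theorem 8).

With no condition on the classes, the natural target is the error of an oracle that knows how labels, degrees and covariates are related. For two sparse communities and $\delta\log(n/J)\to c$, the minimax excess error is $\frac12\operatorname{sech}(2\sqrt c)$ (Theorem 7). For any number of communities, a tuning-free method matches the oracle when $c=\infty$ (Theorem 3).

The factor $\log n$ comes from extrapolating to unseen nodes, as in the estimation of unseen species (Good & Toulmin, 1956; Valiant & Valiant, 2011; Orlitsky et al., 2016). The closest work in technique is Wu & Yang (2019), who used Chebyshev polynomials and moment matching to find the error of support-size estimation up to a constant factor in the exponent. Polyanskiy & Wu (2019) brought complex analysis and Laguerre polynomials to such problems. A sharp threshold requires the exact constant. We obtain it from the classical entire analogue of the Chebyshev polynomial (van der Maas, 1954), together with an explicit least favourable degree distribution supported on its extrema. All proofs are in the supplementary material at the end.

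## 2. Methodology

### 2.1. Notations and background

Let $A$ be the adjacency matrix, $d_i$ the degree of node $i$, $\bar d$ the average degree and $\ell(i)$ the label. There are $K_D\ge1$ dense and $K_S\ge2$ sparse communities. These two numbers are known, while the corresponding node sets $\mathcal D$ and $\mathcal S$ are not.

The covariate $x_i$ enters through its class $z_i\in[J]$. The classes may be the values of a categorical variable, the cells of a grid, or the output of any clustering of the covariates that ignores $A$. Write
$$\mathcal S_z=\{i\in\mathcal S:z_i=z\},\qquad n_z=|\mathcal S_z|,\qquad L=\log(n/J).$$

For $i\in\mathcal S$, let the vector $N_i$ count the neighbours of $i$ in each dense community, and let $m_i=|N_i|$ be their total. Under the model of Section 3.1, $E N_i=\lambda_i b_{\ell(i)}$. Here $\lambda_i=Em_i$, and the probability vector $b_k$ is called the *profile* of community $k$.

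Let $p_\lambda(j)=e^{-\lambda}\lambda^j/j!$. The *Poisson transform* of a sequence $g$ is $\tilde g(\lambda)=\sum_j g(j)p_\lambda(j)$. Every entire function $F$ is the Poisson transform of the sequence of derivatives of $e^\lambda F(\lambda)$ at zero. Finally, $\operatorname{sinc}x=(\sin x)/x$.

### 2.2. Degree weights that account for isolated nodes

Let the nodes of a class vote, giving weight $g(m_i)$ to node $i$. An isolated node cannot vote, so $g(0)=0$. The vote represents the whole class if $\tilde g(\lambda)$ is close to 1 for all $\lambda\ge\delta$.

Nonnegative weights cannot achieve this as $\delta\to0$, because they satisfy $\tilde g(\delta)\le e\delta\,\tilde g(1)$. We use the signed weights $g=1-h$, where $h$ has Poisson transform
$$F(\lambda)=\frac{\cos(\sigma\sqrt{\lambda-\delta})}{\cosh(\sigma\sqrt\delta)}\,\operatorname{sinc}\sqrt\lambda .\tag{2}$$
Unless stated otherwise, $\sigma=2\sqrt L-2$.

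### 2.3. Labelling the covariate classes

For a sparse node with $m_i\ge r$, draw $r$ of its dense neighbours at random without replacement. Let $W_i^{(r)}$ be the tensor product of their community indicator vectors. Set $W_i^{(r)}=0$ if $m_i<r$.

Suppose estimated profiles $\hat b_k$ are available, and $g(j)=0$ for $j<r$. Let $\hat q_k(z;g)$ be the least-squares coefficients in the regression of
$$\sum_{i\in\mathcal S_z}g(m_i)W_i^{(r)}\quad\text{on}\quad \hat b_1^{\otimes r},\dots,\hat b_{K_S}^{\otimes r}.$$
They estimate
$$q_k(z;g)=\sum_{i\in\mathcal S_z:\ \ell(i)=k}\tilde g(\lambda_i).$$

**Algorithm 1.** Labelling by weighted votes.

1. Estimate $\mathcal D$ by $\{i:d_i>(\bar d\log n)^{1/2}\}$. Split it into $K_D$ communities by spectral clustering and the refinement in Section S.1.
2. Obtain $\hat b_k$ by fitting $\sum_k w_kb_k^{\otimes 2K_S}$ to $n^{-1}\sum_{i\in\mathcal S}W_i^{(2K_S)}$ in Euclidean norm. The weights $w_k\in[0,1]$ and the probability vectors $b_k$ range over a grid of mesh $1/n$.
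3. With $r=1$, give all nodes of $\mathcal S_z$ the label $k$ that maximizes $\hat q_k(z;1-h)$.

The running time is polynomial for a fixed number of communities.

### 2.4. Generalization with arbitrary covariates

A class need not have a dominant community, and a node's own edges may contradict its covariate. The next algorithm estimates the posterior probability of each label, in the spirit of Robbins (1951). It does not use $\delta$ and has no tuning parameter.

**Algorithm 2.** Empirical Bayes labelling.

1. Run Steps 1 and 2 of Algorithm 1, and set $r=K_S-1$.
2. For $j\ge r$, let $g_j$ be the indicator of $\{j\}$. For $j<r$, let $g_j$ have Poisson transform $[1-\operatorname{sinc}\{\sqrt{L\lambda}/(2r)\}]^r\,p_\lambda(j)$.
3. Give $i\in\mathcal S$ the label $k$ that maximizes $\hat q_k(z_i;g_{m_i})\prod_l\hat b_k(l)^{N_i(l)}$.

## 3. Theoretical guarantee

### 3.1. Degree-corrected stochastic blockmodel with covariates

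Edges are independent, with
$$\Omega_{ij}=\Pr(A_{ij}=1)=\theta_i\theta_jP\{\ell(i),\ell(j)\},\qquad i\ne j.$$
Labels, degree parameters and classes are deterministic and may be related in any way. Random covariates that are independent of $A$ given $(\ell,\theta)$ are covered by conditioning.

Put $D=n\theta_{\max}^2$. For constants $c_0,c_s>0$, we assume the following throughout.

(i) The symmetric matrix $P$ is fixed and has positive entries, and its restriction to the dense communities is nonsingular. Every community has at least $c_0n$ nodes.

(ii) We have $D/\log n\to\infty$, $\theta_i\ge c_0\theta_{\max}$ on $\mathcal D$, and $\lambda_i\le c_s\log n$ on $\mathcal S$.

(iii) The number of classes satisfies $J\le n^{1-c_0}$.

Then $Ed_i=\{1+o(1)\}\lambda_i$ on $\mathcal S$, so $\lambda_i$ is essentially the expected degree. The profiles depend only on $P$ and the dense communities. Since no geometry is imposed on the covariates, the network has to distinguish the sparse communities. Where stated, we use one of two conditions.

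(iv) The distances $\|b_k-b_l\|$, $k\ne l$, are bounded away from zero.

(iv′) The matrix $(b_1,\dots,b_{K_S})$ has its $K_S$th singular value bounded away from zero.

The two are equivalent when $K_S=2$. Section 3.5 treats equal profiles.

**Definition 1.** Fix $P$ and the dense communities. Let $\mathcal C(\delta)$ be the set of configurations $\{\ell(i),\lambda_i,z_i\}_{i\in\mathcal S}$ that satisfy (i)–(iii) and $\min_i\lambda_i\ge\delta$. Let $\mathcal C(\delta,\gamma)$ be the subset in which:

- every nonempty $\mathcal S_z$ has at least $c_0n/J$ nodes;
- a fraction at least $1-\gamma$ of them lies in a single community $\varphi(z)$;
- every sparse community equals $\varphi(z)$ for some $z$.

A sparse node is *mis-specified* if $\ell(i)\ne\varphi(z_i)$. All other nodes of the network form the good set $\mathcal G$.

For a node set $B$, let $\mathrm{Err}(\hat\ell,B)$ be the fraction of $B$ that is mislabelled, minimized over permutations of the labels.

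### 3.2. Strong consistency of Algorithm 1

**Lemma 1** (Bias and size of the weights). *For all $\sigma,\delta>0$, the sequence $h$ defined by (2) satisfies*
$$h(0)=1,\qquad \sup_{\lambda\ge\delta}|\tilde h(\lambda)|\le\operatorname{sech}(\sigma\sqrt\delta),\qquad \sup_j|h(j)|\le 2e\cdot e^{(\sigma+1)^2/8}.$$

A class of $e^L$ nodes can average out weights of size just below $e^{L/2}$. This permits $\sigma\approx2\sqrt L$ and leaves a relative bias of $\operatorname{sech}(2\sqrt{\delta L})$. The majority in a class leads by at least $1-2\gamma$, and (1) is equivalent to
$$\operatorname{sech}\{2\sqrt{c^*(\gamma)}\}=1-2\gamma .\tag{3}$$

**Theorem 2** (Exact recovery of the good nodes). *Let $\gamma\in(0,1/2)$ and assume (iv′). If $\liminf\delta L>c^*(\gamma)$, then with probability $1-o(1)$, uniformly over $\mathcal C(\delta,\gamma)$, Algorithm 1 labels every node of $\mathcal G$ correctly, up to a permutation of the labels.*

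**Remark 1.** The target is the same as in Hu & Wang (2023). Here any $\gamma<1/2$ is allowed, and a community may consist of polynomially many unrelated classes. In exchange we assume (iv′), $D\gg\log n$ and a lower bound on $\delta$. Theorem 6 shows that the bound on $\delta$ cannot be improved. Hu and Wang need no such bound because, with one class per community, there is no grouping of classes to learn.

### 3.3. Consistency of Algorithm 2

Define the oracle risk
$$R^*=\min_t\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\Pr\{t(z_i,N_i)\ne\ell(i)\}.$$
The oracle chooses the rule $t$ knowing the entire configuration.

**Theorem 3** (Tuning-free oracle inequality). *Under (iv), there is a constant $C$ such that, uniformly over $\mathcal C(0)$, Algorithm 2 satisfies*
$$E\,\mathrm{Err}(\hat\ell,\mathcal S)\le R^*+\frac C{|\mathcal S|}\sum_{i\in\mathcal S}\min\{1,(\lambda_iL)^{-1/2}\}+o(1).$$

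**Corollary 4** (Universal Bayes consistency). *Assume (iv). Let $\{\ell(i),\lambda_i,x_i\}$, $i\in\mathcal S$, be independent draws from any fixed law under which $x_i\in\mathbb R^p$, $\lambda_i$ is positive and bounded, and each sparse label has positive probability. Take the classes from nested partitions that generate the Borel sets, with $J\le\sqrt n$. Let $B_n$ be the Bayes risk for $\ell(i)$ given the data, the model, and the labels and degree parameters of all other nodes. Then Algorithm 2 satisfies $E\,\mathrm{Err}(\hat\ell,\mathcal S)\le B_n+o(1)$.*

The covariates here may be multimodal, uninformative, or mis-specified in a way that depends on the degree.

### 3.4. Statistical lower bound

The least favourable network rests on one degree distribution. For $\sigma,\delta>0$ and $a\in\mathbb Z$, put
$$\kappa=\sigma\sqrt\delta,\qquad t_a=\delta+\frac{\pi^2a^2}{\sigma^2},\qquad w_a=\frac{\kappa\tanh\kappa}{\kappa^2+\pi^2a^2}.\tag{4}$$

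**Lemma 5** (A majority that the edges cannot see). *We have $\sum_aw_a=1$, $\sum_a(-1)^aw_a=\operatorname{sech}\kappa$, and*
$$\sum_{j\ge1}\Big\{\sum_a(-1)^aw_a\,p_{t_a}(j)\Big\}^2\le4e^{-\sigma^2/4}.$$

Give a fraction $w_a$ of a class the expected degree $t_a$, and mis-specify the nodes with odd $a$. The correctly specified nodes lead by $\operatorname{sech}\kappa$ in the population. Yet at every positive degree, the two groups are tied up to an exponentially small error.

In the next three theorems, $K_S=2$, $|\mathcal S|\ge3c_0n$, $J\to\infty$ at any rate allowed by (iii), and $\delta L\to c\in(0,\infty)$. The lower bounds hold even for estimators that know $P$ and all parameters of the dense communities.

**Theorem 6** (Statistical lower bound). *If $c<c^*(\gamma)$ and $c_s$ is large enough in terms of $c$ and $\gamma$, then*
$$\inf_{\hat\ell}\ \sup_{\mathcal C(\delta,\gamma)}E\,\mathrm{Err}(\hat\ell,\mathcal S\cap\mathcal G)\ge\tfrac12-o(1).$$

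Together with Theorem 2, this shows that the minimax error on the good sparse nodes jumps from $1/2$ to exact recovery at $c^*(\gamma)$. For example, $c^*(0.2)=(\log3)^2/4$, and $c^*(\gamma)\sim\gamma$ as $\gamma\to0$.

**Theorem 7** (Exact minimax regret). *Assume (iv). For every $\epsilon>0$ and all $c_s$ large enough in terms of $c$ and $\epsilon$,*
$$\tfrac12\operatorname{sech}(2\sqrt c)-\epsilon-o(1)\ \le\ \inf_{\hat\ell}\sup_{\mathcal C(\delta)}\{E\,\mathrm{Err}(\hat\ell,\mathcal S)-R^*\}\ \le\ \tfrac12\operatorname{sech}(2\sqrt c)+o(1).$$
*The upper bound holds for every $c_s$ and is attained in polynomial time.*

Thus the condition $\delta L\to\infty$, under which Algorithm 2 matches the oracle, cannot be weakened.

**Remark 2.** The hard instances lie in the model of Hu & Wang (2023). Each sparse community has its own covariate distribution, the two distributions have disjoint supports, and a mis-specified node draws from the wrong one. The proof applies even if the label of every non-isolated node is revealed.

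**Remark 3.** We do not determine the sharp constant when $c_s$ is small, or when the profiles are distinct but linearly dependent. Theorem 3 still applies in both cases.

### 3.5. Dense communities that carry no label information

In the simulations of Hu & Wang (2023), the two sparse communities connect to the dense ones in the same way. Edges to $\mathcal D$ then measure only how active a node is, and labels must be learned from edges within $\mathcal S$. Both ends of such an edge need a bias correction, and the cost is exactly a factor of two.

**Theorem 8** (The threshold doubles). *Call the sparse communities $+$ and $-$. Suppose that $P(+,l)=P(-,l)$ for every dense $l$, and that $P(+,+)=P(-,-)\ne P(+,-)$. Let $J=n^{o(1)}$, $D=n^{o(1)}$ and $D/\log^2n\to\infty$.*

*(a) If $c>2c^*(\gamma)$, a polynomial-time method labels all of $\mathcal G$ correctly, up to a permutation, with probability $1-o(1)$ uniformly over $\mathcal C(\delta,\gamma)$.*

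*(b) If $c<2c^*(\gamma)$ and $c_s$ is large enough, the conclusion of Theorem 6 holds.*

## Supplementary material

Constants $C$ do not depend on $n$, and "with high probability" means with probability $1-o(1)$. By (iii), $c_0\log n\le L\le\log n$.

### S.1. Dense communities, profiles and votes

For a sparse node in community $k$, we have $\theta_i=\lambda_i/\alpha_k$, where $\alpha_k=\sum_{j\in\mathcal D}\theta_jP\{k,\ell(j)\}\asymp n\theta_{\max}$. Hence
$$\Omega_{ij}=O(\lambda_i/n)\quad(j\in\mathcal D),\qquad \Omega_{ij}=\lambda_i\lambda_jQ_{\ell(i)\ell(j)}\quad(j\in\mathcal S),\qquad Q_{kl}=\frac{P(k,l)}{\alpha_k\alpha_l}\asymp\frac1{nD}.\tag{5}$$

The vectors $N_i$ are independent. By Le Cam's inequality, each is within total variation $\sum_{j\in\mathcal D}\Omega_{ij}^2=O(\log^2n/n)$ of a vector of independent Poisson variables with mean $\lambda_ib_{\ell(i)}$. Under the Poisson law, given $m_i$, the communities of the neighbours are independent draws from $b_{\ell(i)}$. So if $g(j)=0$ for $j<r$, then
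$$E\{g(m_i)W_i^{(r)}\}=\tilde g(\lambda_i)\,b_{\ell(i)}^{\otimes r}+O(\|g\|_\infty\log^2n/n).\tag{6}$$

**Lemma 9.** *With high probability, Step 1 recovers $\mathcal D$ and its communities exactly. Suppose also that (iv) holds and that, for some constant $c'>0$, every sparse community has at least $c'n$ nodes with $\lambda_i\ge c'/\log n$. Then with high probability, after relabelling, $\max_k\|\hat b_k-b_k\|\le n^{-c_1}$, where $c_1=1/(6K_S)$.*

*Proof.* By Chernoff's bound, with high probability all sparse degrees are $O(\log n)$, while all dense degrees and $\bar d$ are of order $D$. So the threshold finds $\mathcal D$.

We refine by sample splitting, as in Lei & Zhu (2017). Split $\mathcal D$ at random into halves $V_1$ and $V_2$. We use Theorem 4.2 of Lei & Rinaldo (2015) in the following form. For a fixed nonsingular connection matrix, communities of linear size, comparable $\theta_i$ and $D\gg\log n$, spherical $k$-median spectral clustering mislabels a fraction $O(D^{-1/2})$ of the nodes with high probability. Apply it to the subgraph on $V_1$.

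For $i\in V_2$, compute the proportions of its $V_1$-neighbours in the estimated groups. These edges have not been used in the clustering. By Chernoff's bound, the proportions are uniformly within $o(1)$ of a vector that depends only on $\ell(i)$. These vectors are separated, since no two rows of the dense block of $P$ are proportional. Single-linkage clustering into $K_D$ groups therefore recovers the communities in $V_2$. In the same way, the proportions of $V_2$-neighbours in the true communities recover all of $\mathcal D$.

Now let $R=2K_S$. By (6) and Hoeffding's inequality, with high probability the tensor in Step 2 is within $C(\log n/n)^{1/2}$ of $\sum_lw_l^0b_l^{\otimes R}$, where
$$w_l^0=n^{-1}\sum_{\ell(i)=l}\ \sum_{j\ge R}p_{\lambda_i}(j)\ge C^{-1}(\log n)^{-R}.$$
The fitted tensor satisfies the same bound, with a larger $C$.

The polynomial $b\mapsto\prod_k\|b-(1^\top b)\hat b_k\|^2$ is a linear function of $b^{\otimes R}$ with bounded coefficients, and it vanishes at every $\hat b_k$. Applying this linear function to both tensors gives
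$$\sum_lw_l^0\prod_k\|b_l-\hat b_k\|^2\le C(\log n/n)^{1/2}.$$
So each $b_l$ is within $n^{-c_1}$ of some $\hat b_k$. By (iv), this matching is a bijection. ∎

**Lemma 10.** *Assume the conditions of Lemma 9. Let $r=K_S-1$, or let $r=1$ under (iv′). Consider at most $n$ sequences $g$, each with $g(j)=0$ for $j<r$, $\|g\|_\infty\le\sqrt n$ and $\max_i|\tilde g(\lambda_i)|\le C$. With high probability, for all these $g$ and all $k,z$,*
$$|\hat q_k(z;g)-q_k(z;g)|\le C\{\|g\|_\infty(n_z\log n)^{1/2}+n^{-c_1}n_z\}.\tag{7}$$

*Proof.* Let $B$ have columns $b_k^{\otimes r}$, and define $\hat B$ similarly. The smallest singular value of $B$ is bounded below. For $r=1$ this is (iv′). For $r=K_S-1$, the polynomial
$$b\mapsto\prod_{l\ne k}\frac{\langle b-(1^\top b)b_l,\ b_k-b_l\rangle}{\|b_k-b_l\|^2}$$
is a bounded linear function of $b^{\otimes r}$. It equals 1 at $b_k$ and 0 at the other profiles, so $B$ has a bounded left inverse. By Lemma 9, the pseudoinverse $\hat B^+$ is also bounded.

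Let $V=\sum_{i\in\mathcal S_z}g(m_i)W_i^{(r)}$. Then $\hat q-q=\hat B^+(V-Bq)+\hat B^+(B-\hat B)q$. The first term is controlled by (6), Hoeffding's inequality and a union bound. The second is controlled by Lemma 9 and $\|q\|\le Cn_z$. ∎

Since $\sum_z\sqrt{n_z}\le\sqrt{nJ}=ne^{-L/2}$, summing (7) gives
$$\sum_{k,z}|\hat q_k(z;g)-q_k(z;g)|\le Cn\{\|g\|_\infty e^{-L/2}\sqrt{\log n}+n^{-c_1}\}.\tag{8}$$

### S.2. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* The function $F$ is entire and $F(0)=1$, so $h(0)=1$. For $\lambda\ge\delta$, both the cosine and the sinc in (2) are at most 1 in absolute value. This gives the second claim.

For complex $\zeta$, let $v=|\operatorname{Im}\sqrt\zeta|$, so that $2v^2=|\zeta|-\operatorname{Re}\zeta$. The same identity for $\zeta-\delta$ gives $|\operatorname{Im}\sqrt{\zeta-\delta}|^2\le v^2+\delta$. Since $e^{\sigma\sqrt\delta}\le2\cosh(\sigma\sqrt\delta)$,
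$$|F(\zeta)|\le2|\zeta|^{-1/2}e^{(\sigma+1)v}.$$
On the circle $|\zeta|=j\ge1$ we have $\operatorname{Re}\zeta=j-2v^2$. Cauchy's estimate and $j!\le e\sqrt j\,(j/e)^j$ give
$$|h(j)|\le\frac{j!}{j^j}\cdot\frac{2e^j}{\sqrt j}\,\max_ve^{(\sigma+1)v-2v^2}\le2e\cdot e^{(\sigma+1)^2/8}.\qquad∎$$

For $\sigma=2\sqrt L-2$, this yields
$$\|h\|_\infty e^{-L/2}\sqrt{\log n}\le7e^{-\sqrt L/2}\sqrt{\log n}\to0.\tag{9}$$

*Proof of Theorem 2.* Let $s=\operatorname{sech}(\sigma\sqrt\delta)$. By (3), $\limsup s<1-2\gamma$. Each node contributes between $1-s$ and $1+s$ to $q_k(z;1-h)$. For $k\ne\varphi(z)$, therefore,
$$q_{\varphi(z)}(z;1-h)-q_k(z;1-h)\ge n_z\{(1-s)(1-\gamma)-(1+s)\gamma\}=n_z(1-2\gamma-s).\tag{10}$$
Since $n_z\ge c_0e^L$, (7) and (9) show that all estimation errors are $o(n_z)$ with high probability. Every class then receives the label $\varphi(z)$. Lemma 9 covers the dense nodes. ∎

### S.3. Proofs of Theorem 3 and Corollary 4

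*Proof of Theorem 3.* If the average of $\min\{1,(\lambda_iL)^{-1/2}\}$ is at least $c_0/2$, the bound is trivial for $C\ge2/c_0$. Otherwise each sparse community has at least $c_0n/2$ nodes with $\lambda_i>1/L$, so Lemma 9 applies.

Let $\mathrm{Mult}(v;b)$ be the multinomial probability of the count vector $v$ in $|v|$ trials. Define
$$\pi_k(z,j)=\sum_{i\in\mathcal S_z:\ \ell(i)=k}p_{\lambda_i}(j),\qquad f_k(z,v)=\pi_k(z,|v|)\,\mathrm{Mult}(v;b_k).$$
Degrees above $j_0=C\log n$ have total mass $o(1)$ for $C$ large, and can be ignored.

Consider the number of nodes with $(\ell(i),z_i,N_i)=(k,z,v)$. Its variance is at most its mean, and the means differ from $f_k(z,v)$ by $O(\log^2n)$ in total. There are at most $K_SJ(j_0+1)^{K_D}=o(n)$ triples. By the Cauchy–Schwarz inequality, the counts differ from $f$ by $o(n)$ in expected $\ell_1$ norm.

Consequently, simultaneously for all rules $t$, including data-dependent ones, the number of errors is $\rho(t)+o_P(n)$, where
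$$\rho(t)=\sum_{z,v}\ \sum_{k\ne t(z,v)}f_k(z,v).$$
Also $|\mathcal S|R^*=\min_t\rho(t)+o(n)$.

Algorithm 2 uses the rule $\hat t$ that maximizes $\hat f_k(z,v)=\hat q_k(z;g_{|v|})\mathrm{Mult}(v;\hat b_k)$. Multinomial laws with $j$ trials differ by at most $j\|\hat b_k-b_k\|_1$ in $\ell_1$. Hence, with high probability,
$$\rho(\hat t)-\min_t\rho(t)\le\sum_{k,z}\sum_{|v|\le j_0}|\hat f_k-f_k|+o(n)\le\sum_{k,z}\sum_{j\le j_0}|\hat q_k(z;g_j)-\pi_k(z,j)|+o(n).\tag{11}$$

For $j\ge r$ we have $q_k(z;g_j)=\pi_k(z,j)$ and $\|g_j\|_\infty=1$. By (8), these terms total $o(n)$.

For $j<r$, the function $e^\zeta\tilde g_j(\zeta)$ vanishes to order at least $r$ at zero, so $g_j(m)=0$ for $m<r$. On $|\zeta|=m\ge1$, its modulus is at most $2^rm^re^{\sqrt{Lm}/2}$. Cauchy's estimate gives
$$|g_j(m)|\le C\exp(-m/2+\sqrt{Lm}/2)\le Ce^{L/8}.$$
So the right side of (8) is again $o(n)$. The remaining bias satisfies
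$$\sum_{j<r}|\tilde g_j(\lambda)-p_\lambda(j)|\le2^r\min\{1,2r(\lambda L)^{-1/2}\}.$$
Summing over the nodes and substituting in (11) proves the theorem. ∎

*Proof of Corollary 4.* By dominated convergence, the middle term in Theorem 3 has expectation $o(1)$. Moreover, $ER^*$ is at most the Bayes risk based on $(z_i,N_i)$.

By (5), node $i$ has no sparse neighbour with high probability. In the Poisson approximation, given $N_i$, the identities of its dense neighbours are independent of $(\ell(i),x_i)$. So $B_n$ is within $o(1)$ of the Bayes risk based on $(x_i,N_i)$ in the Poisson model.

In that model, the argument for the first inequality of (11) bounds the difference between the two Bayes risks by
$$\sum_kE\big|\Pr\{\ell(i)=k\mid x_i,m_i\}-\Pr\{\ell(i)=k\mid z_i,m_i\}\big|.$$
This tends to zero by martingale convergence. ∎

### S.4. Proofs of Lemma 5 and Theorem 6

*Proof of Lemma 5.* The Fourier series of $\cosh(\kappa x)$ on $[-1,1]$ reads
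$$\sum_a(-1)^aw_a\cos(\pi ax)=\frac{\cosh(\kappa x)}{\cosh\kappa}.\tag{12}$$
Taking $x=1$ and $x=0$ proves the first two claims.

The Bessel function $\mathsf J_0$ satisfies
$$\mathsf J_0(v\sqrt{t_a})=\frac1{2\pi}\int_0^{2\pi}\cos\Big(\frac{\pi av}{\sigma}\cos\psi\Big)\cos(v\sqrt\delta\sin\psi)\,d\psi .$$
For $0\le v\le\sigma$, (12) and the mean value property give
$$\sum_a(-1)^aw_a\mathsf J_0(v\sqrt{t_a})=\frac{\operatorname{sech}\kappa}{2\pi}\int_0^{2\pi}\operatorname{Re}\cosh(v\sqrt\delta\,e^{i\psi})\,d\psi=\operatorname{sech}\kappa .$$
Thus $\Psi(u)=\sum_a(-1)^aw_a\mathsf J_0(2\sqrt{ut_a})$ equals $\operatorname{sech}\kappa$ on $[0,\sigma^2/4]$. Also $|\Psi|\le1$ on $[0,\infty)$.

The Laguerre polynomials $\mathsf L_j$ are orthonormal for $e^{-u}du$, with $\mathsf L_0=1$. They satisfy
$$\mathsf J_0(2\sqrt{ut})=\sum_jp_t(j)\mathsf L_j(u)$$
(Szegő, 1975, formula 5.1.16). So the quantity in braces in the lemma is the $j$th Laguerre coefficient of $\Psi$. For $j\ge1$, it is also the coefficient of $\Psi-\operatorname{sech}\kappa$. By Bessel's inequality, the sum of squares is at most
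$$\int_0^\infty(\Psi-\operatorname{sech}\kappa)^2e^{-u}du\le4e^{-\sigma^2/4}.\qquad∎$$

Next we confine this distribution to degrees $O(\log n)$. The sign $\xi$ will indicate whether a node is correctly specified.

**Lemma 11.** *Fix $\eta\in(0,1)$. Let $y\asymp\log n$ with $y\le\log n$, and let $\delta y\to c'\in(0,\infty)$. There are a constant $C_\eta$ and laws of $(\lambda,\xi)$ on $[\delta,C_\eta\log n]\times\{\pm1\}$ such that*
$$\lambda\to0\ \text{in probability},\qquad E\xi\to\operatorname{sech}\{2(1+2\eta)\sqrt{c'}\}.$$
*Moreover, let $U$ be Poisson with mean $(1+\eta)\lambda$ given $(\lambda,\xi)$, and put $\beta(j)=E(\xi\mid U=j)$. For large $n$,*
$$\Pr\{U\ge1,\ |\beta(U)|>e^{-(1+\eta)y/2}\}\le n^{-2}.\tag{13}$$

*Proof.* Use (4) with $\sigma=2(1+2\eta)\sqrt y$. Let $\varrho=(1+\eta)/(1+2\eta)$. Let $M=O(\log n)$ be the least integer such that $\varrho^M$ and $e^{-\eta M}$ are at most $n^{-4}$. Define the law as follows.

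- With probability $1/\log n$, take $(1+\eta)\lambda$ uniform on $\{1,\dots,M\}$, and let $\xi$ be a fair sign.
- Otherwise draw $a$ with probability $w_a$. If $t_a>M$, set $\lambda=M$ and let $\xi$ be fair. If $t_a\le M$, set $\lambda=t_a$ and give $\xi$ the mean $(-1)^ae^{-\eta t_a}$.

Here $\kappa\to2(1+2\eta)\sqrt{c'}$, $w_a\le C/(1+a^2)$, and $t_a\to0$ for each fixed $a$. Dominated convergence gives both limits.

Let $\Delta_j=E(\xi;U=j)$ and $\Delta_j^*=\sum_a(-1)^aw_a\,p_{(1+2\eta)t_a}(j)$. The identity $e^{-\eta t}p_{(1+\eta)t}(j)=\varrho^jp_{(1+2\eta)t}(j)$ gives
$$|\Delta_j|\le\varrho^j|\Delta_j^*|+e_j,$$
where the terms $e_j\ge0$ come from $t_a>M$ and $\sum_je_j\le n^{-4}$.

Apply Lemma 5 with $\delta$ multiplied by $1+2\eta$ and $\sigma^2$ divided by $1+2\eta$. This leaves $w_a$ unchanged and shows that $|\Delta_j^*|\le2e^{-(1+2\eta)y/2}$ for $j\ge1$.

For $1\le j\le M$, the first component of the law gives $\Pr(U=j)\ge(eM^{3/2}\log n)^{-1}$. Hence $|\beta(j)|\le e^{-(1+\eta)y/2}$ for large $n$. Finally,
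$$E\{|\beta(U)|;U>M\}=\sum_{j>M}|\Delta_j|\le2n^{-4},$$
and Markov's inequality gives (13). ∎

The next lemma removes the dependence created by edges within $\mathcal S$. Independently give each sparse node a Poisson number $U_i$ of *stubs*, with mean $(1+\eta)\lambda_i$. Put $\Lambda_k=\sum_{\ell(i)=k}\lambda_i$.

Let $G$ be the following Poisson multigraph version of the network. The pairs that meet $\mathcal S$ have independent Poisson multiplicities with means $\Omega_{ij}$. Each sparse node has a Poisson number of loops with mean $\lambda_i^2Q_{\ell(i)\ell(i)}/2$. Edges within $\mathcal D$ are as in $A$.

**Lemma 12.** *Suppose $\min_k\Lambda_k\to\infty$. The simple graph underlying $G$ is within total variation $o(1)$ of $A$. There is also a multigraph $G'$, within total variation $o(1)$ of $G$, that is generated from only the following: $P$, the parameters of the dense communities, the counts $U_i$, and the labels of the nodes with $U_i\ge1$. Nodes with $U_i=0$ are isolated in $G'$.*

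*Proof.* The squared Hellinger distance between Bernoulli laws with means $\Omega_{ij}$ and $1-e^{-\Omega_{ij}}$ is $O(\Omega_{ij}^3)$. By (5), these sum to $O(\log^3n/n)$ over the pairs that meet $\mathcal S$. This proves the first claim.

Thin the stubs into two independent types, with means $\lambda_i$ and $\eta\lambda_i$. Join each stub of the first type to a node $j\in\mathcal D$, chosen with probability proportional to $\theta_jP\{\ell(i),\ell(j)\}$. Draw the edges within $\mathcal D$ from their law. Both sets of edges are distributed exactly as in $G$.

In $G$, the number of edges between sparse communities $k$ and $l$ is Poisson with mean $Q_{kl}\Lambda_k\Lambda_l$, halved if $k=l$. The endpoints are independent draws within each community, with probabilities proportional to $\lambda_i$. In random order, the second-type stubs of community $k$ form exactly such a sample, of Poisson size $T_k$ with mean $\eta\Lambda_k$.

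To build $G'$, draw the edge counts with $\hat\Lambda_k=T_k/\eta$ in place of $\Lambda_k$, and read the endpoints from these samples. If the stubs run out, add no edge within $\mathcal S$.

Poisson laws with means $u$ and $u'$ are within total variation $|\sqrt u-\sqrt{u'}|$. Also $E(\hat\Lambda_k^{1/2}-\Lambda_k^{1/2})^2\le1/\eta$. So the edge counts of $G$ and $G'$ can be coupled to differ with probability at most
$$C\Big(\max_{k,l}Q_{kl}\sum_k\Lambda_k\Big)^{1/2}=O\{(\log n/D)^{1/2}\}=o(1).$$
The expected number of endpoints that $G$ needs from community $k$ is $o(\Lambda_k)$, while $T_k\ge\eta\Lambda_k/2$ with high probability. So the stubs run out with probability $o(1)$. ∎

*Proof of Theorem 6.*

*The prior.* Call the sparse communities $\pm1$. Assume that $J$ is even, leaving one class empty otherwise. Pair the classes. Independently for each pair, give its two classes opposite fair signs $\omega_z$.

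Independently for each sparse node, draw $z_i$ uniformly, draw $(\lambda_i,\xi_i)$ from Lemma 11 with $y=L$, and set $\ell(i)=\omega_{z_i}\xi_i$.

Since $c<c^*(\gamma)$, (3) lets us choose $\eta$ with $\operatorname{sech}\{2(1+2\eta)\sqrt c\}>1-2\gamma$. Let $c_s\ge C_\eta$. By Chernoff's bound and (iii), with high probability the configuration lies in $\mathcal C(\delta,\gamma)$ with $\varphi=\omega$, and all $n_z\le2e^L$. The good sparse nodes are then those with $\xi_i=1$. It suffices to bound the error under this prior.

*The data carry almost no information on $\omega$.* By Lemma 12, we may assume that the estimator is a randomized function of
$$\mathcal W=\{z_i,\ U_i,\ \ell(i)1(U_i\ge1)\}_{i\in\mathcal S}.$$
We include the estimator's independent randomness in $\mathcal W$.

Given $z_i$, the two values of $\omega_{z_i}$ give two laws for the data of node $i$. By (13), their squared Hellinger distance is
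$$2E\big[1-\{1-\beta(U)^2\}^{1/2};\,U\ge1\big]\le2e^{-(1+\eta)L}+2n^{-2}.$$
A pair of classes has at most $4e^L$ nodes. So the two laws of its data are within total variation $o(1)$, and $E|E(\omega_z\mid\mathcal W)|=o(1)$ uniformly in $z$.

*The error.* Fix a permutation of the estimated labels. Let $\hat y_i=\pm1$ if node $i$ is assigned to community $\pm1$, and $\hat y_i=0$ otherwise. Given $\mathcal W$, the signs of different pairs are independent. So $\sum_i\hat y_i\omega_{z_i}$ has conditional mean $o_P(n)$ and conditional variance $O(n^2/J)$. Hence
$$\sum_{i\in\mathcal S}\hat y_i\omega_{z_i}=o_P(n).\tag{14}$$

Since $\lambda\to0$ in probability, only $o_P(n)$ nodes have stubs. Given $\mathcal W$ and $\omega$, the signs $\xi_i$ of the other nodes are independent with common mean $\beta(0)$. Therefore
$$\sum_{i\in\mathcal S}\hat y_i\ell(i)=\beta(0)\sum_{i\in\mathcal S}\hat y_i\omega_{z_i}+o_P(n)=o_P(n).\tag{15}$$

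The average of (14) and (15) is $\sum_{i:\xi_i=1}\hat y_i\ell(i)$. So a fraction at most $1/2+o_P(1)$ of the good sparse nodes is labelled correctly. By (15), the same holds for $\mathcal S$ as a whole. There are finitely many permutations, so the theorem follows. ∎

### S.5. Proof of Theorem 7

*Lower bound.* Use the preceding prior with any $\eta\in(0,1)$. Every estimator has $E\,\mathrm{Err}(\hat\ell,\mathcal S)\ge1/2-o(1)$. The rule $t(z,v)=\omega_z$ shows that $ER^*\le(1-E\xi)/2$. So the regret is at least $\frac12\operatorname{sech}\{2(1+2\eta)\sqrt c\}-o(1)$. Take $\eta$ small.

*Upper bound.* Use Algorithm 2 for the nodes with $m_i\ge1$. Here $r=1$, so by (11) and (8) they contribute $o(n)$ to the excess of $\rho$.

For the other nodes, put $g(j)=1(j=0)-h(j)$. Then $g(0)=0$ and $\tilde g(\lambda)=e^{-\lambda}-F(\lambda)$. With $s=\operatorname{sech}(\sigma\sqrt\delta)$, define
$$u_z=\pi_1(z,0)-\pi_2(z,0),\qquad \hat u_z=\hat q_1(z;g)-\hat q_2(z;g),\qquad v_z=sn_z.$$
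By Lemma 1, (8) and (9), with high probability $|\hat u_z-u_z|\le v_z+e_z$, where $e_z\ge0$ and $\sum_ze_z=o(n)$.

Give the nodes of $\mathcal S_z$ with $m_i=0$ the label 1 with probability $(v_z+\hat u_z)/(2v_z)$, clipped to $[0,1]$, and the label 2 otherwise.

If $|\hat u_z|>v_z$, the excess of $\rho$ from this class is at most $e_z$. If $|\hat u_z|\le v_z$ and $u_z\ge0$, its expectation over the randomization is
$$u_z\,\frac{v_z-\hat u_z}{2v_z}\le\frac{v_z^2-\hat u_z^2}{2v_z}+e_z\le\frac{v_z}2+e_z .$$
The case $u_z<0$ is symmetric. Summing over $z$ gives $s|\mathcal S|/2+o(n)$, and $s\to\operatorname{sech}(2\sqrt c)$. ∎

### S.6. Proof of Theorem 8

Here $L\sim\log n$. For sparse $i$ and $j$, (5) becomes $\Omega_{ij}=Q\lambda_i\lambda_j\{1+\varepsilon\ell(i)\ell(j)\}$, where $Q\asymp1/(nD)$ and $\varepsilon$ is fixed with $0<|\varepsilon|<1$.

*Part (a).* Lemma 9 handles the dense nodes. Use (2) with $\sigma^2=(2-8\eta)\log n$. Since $c>2c^*(\gamma)$, a small $\eta>0$ gives $\lim s<1-2\gamma$, where $s=\operatorname{sech}(\sigma\sqrt\delta)$. By Lemma 1, $\|h\|_\infty\le n^{1/4-\eta+o(1)}$.

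Put $g(j)=\{1-h(j+1)\}/(j+1)$, so that $\lambda\tilde g(\lambda)=1-F(\lambda)$. For nonempty classes, define
$$T(z,z')=\sum_{i\in\mathcal S_z,\,j\in\mathcal S_{z'}}A_{ij}\,g(m_i)g(m_j),$$
$$q(z)=\sum_{i\in\mathcal S_z}\{1-F(\lambda_i)\},\qquad u(z)=\sum_{i\in\mathcal S_z}\ell(i)\{1-F(\lambda_i)\}.$$

The edges within $\mathcal S$ are independent of the $m_i$. Given the $m_i$, the variance of $T(z,z')$ is at most $n^{2-4\eta+o(1)}$. Up to a diagonal term of size $O(\sqrt n)$, its conditional mean is $Q\{X(z)X(z')+\varepsilon X'(z)X'(z')\}$, where
$$X(z)=\sum_{i\in\mathcal S_z}\lambda_ig(m_i),\qquad X'(z)=\sum_{i\in\mathcal S_z}\ell(i)\lambda_ig(m_i).$$

Let $\hat q(z)=\sum_{i\in\mathcal S_z}\{1-h(m_i)\}$. By the Poisson approximation and Hoeffding's inequality, with high probability $X(z)$ and $\hat q(z)$ equal $q(z)+o(n_z)$, and $X'(z)=u(z)+o(n_z)$, uniformly in $z$. Also $q(z)\ge(1-s)n_z$ and $Qn_zn_{z'}=n^{1-o(1)}$. Chebyshev's inequality and a union bound over the $n^{o(1)}$ pairs give, uniformly,
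$$Y(z,z'):=\frac{T(z,z')}{\hat q(z)\hat q(z')}=Q\{1+\varepsilon\mu(z)\mu(z')+o_P(1)\},\qquad \mu(z)=\frac{u(z)}{q(z)}.$$

By (10), $\mu(z)$ has sign $\varphi(z)$, and $|\mu(z)|\le1$ is bounded away from zero. For any two classes $z',z''$,
$$Y(z,z')-Y(z,z'')=Q\big[\varepsilon\mu(z)\{\mu(z')-\mu(z'')\}+o_P(1)\big].$$
Choose $z',z''$ to maximize the minimum over $z$ of the absolute value of this difference. Since $\varphi$ takes both values, the maximum is at least a constant times $Q$. The sign of the difference therefore equals $\varphi(z)$ for every $z$, up to one global sign. Label the classes accordingly.

*Part (b).* Use the prior of Theorem 6 with $y=\frac12\log n$, so that $c'=c/2<c^*(\gamma)$. For small $\eta$, the configuration again lies in $\mathcal C(\delta,\gamma)$ with high probability. By Lemma 12, we may work with $G$.

Under this prior, the labels are independent fair signs, independent of $(\lambda,\xi,\omega)$. The classes can be drawn last, with $z_i$ uniform on $\{z:\omega_z=\ell(i)\xi_i\}$. We make two changes to the joint law, each of total variation $o(1)$.

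First, for each connected component $B$ of the subgraph of $G$ on $\mathcal S$, multiply all its labels by an independent fair sign $\tau_B$. Call the result $\ell'$. The edges to $\mathcal D$ do not depend on the sparse labels. So, given $(\lambda,\xi,G)$, the probability of $\ell$ is proportional to
$$\prod_{\text{edges }ij\text{ within }\mathcal S}\{1+\varepsilon\ell(i)\ell(j)\}\cdot\exp\{-\varepsilon Q\,Z(\ell)^2/2\},\qquad Z(\ell)=\sum_i\lambda_i\ell(i).$$
The product is unchanged by the flips.

Expected degrees within $\mathcal S$ are $O(\log^2n/D)=o(1)$. Counting paths gives $E\sum_B|B|^2\le2n$. Hence $QZ(\ell)^2$ and $QZ(\ell')^2$ both have expectation $O(\log^2n/D)=o(1)$. The flip kernel is symmetric, so the likelihood ratio between the laws of $(\ell',\ell)$ and $(\ell,\ell')$ tends to 1 in probability. We may thus replace $\ell$ by $\ell'$.

Second, replace $G$ by the multigraph $G'$ of Lemma 12, generated from $U$ and $\ell$, and flip the components of $G'$ instead.

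Now condition on $(U,\ell,G')$. The signs $\xi_i$ are independent, with means $\beta_i=\beta(U_i)$. The vector with entries $\chi_i=\ell'(i)\xi_i$ has density
$$\prod_BE_{\tau_B}\prod_{i\in B}\{1+\tau_B\ell(i)\beta_i\chi_i\}$$
with respect to the uniform law. The second moment of this density is
$$\prod_B\ \sum_{I\subset B,\ |I|\text{ even}}\ \prod_{i\in I}\beta_i^2 .$$

Singleton components contribute a factor 1. Every node in a larger component has a stub. By (13), with high probability all such nodes have $\beta_i^2\le n^{-(1+\eta)/2}$. The second moment is then at most
$$\prod_B\cosh\big(|B|\,n^{-(1+\eta)/2}\big)\le\exp\Big(\tfrac12n^{-1-\eta}\sum_B|B|^2\Big)=1+o_P(1).$$

So, up to total variation $o(1)$, the vector $\chi$ is uniform and independent of $(U,G',\omega)$. If this held exactly, the classes $z_i$ would be independent, uniform and independent of $(U,G',\omega)$. Thus $\omega$ is asymptotically independent of $(z,U,G')$, which gives (14).

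A node without stubs is a singleton, and its own flip makes $\chi_i$ independent of $\xi_i$. Given $(\omega,z,U,G')$, the signs $\xi_i$ of these nodes therefore remain independent with mean $\beta(0)$. This gives (15) for $\ell'$, and the proof ends as for Theorem 6. ∎
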